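# Hill Climbing from the Best Projective Parse Can Take Exponential Time with One Non-projective Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate second-order parser of McDonald and Pereira (2006) starts from the best projective tree and changes one head at a time while the score improves. We ask whether this search must be short when the best tree is close to the starting point and the search stays nearly projective. It need not be. We construct $n$-word instances, with $O(n)$-bit scores, in which the best tree differs from the starting tree in two heads and every tree visited after the first has exactly one non-projective edge. The parser reaches the best tree only after $2^{\Omega(n)}$ changes. Under the same two restrictions, deciding whether it reaches the best tree is PSPACE-complete. When non-projectivity is unrestricted, finding any tree that no head change improves is PLS-complete, even with two candidate heads per word and three ambiguous dependents per head. The proof also shows that Boolean maximum constraint assignment with two occurrences per variable is PLS-complete at arity three. The best previous result we know of needs arity six.

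## 1 Introduction

Second-order dependency models score each edge together with an adjacent sibling edge. The best projective tree under such a model can be found in cubic time (Eisner, 1996), but the unrestricted problem is NP-hard. McDonald and Pereira (2006), who proved this, proposed a simple remedy: compute the best projective tree, then repeatedly apply the single head change that raises the score most. Hill climbing was later used with richer models by Zhang et al. (2014), who also studied the number of local optima in the first-order case.

McDonald and Pereira mention, without an example, that their loop might run for exponentially many iterations. They argue that a fixed cap on the iterations does no harm. Treebank sentences have few non-projective edges (Nivre and Nilsson, 2005), so the best tree should be only a few changes from the best projective one. This raises a question that seems not to have been examined. Suppose that the premise holds, and even that the loop stays nearly projective and ends at the best tree. Does it get there quickly?

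In this paper we show that the answer is no, already at the smallest values of the parameters. One non-projective edge and a distance of two allow an exponentially long climb, which can simulate any polynomial-space computation. We then ask whether another algorithm could find a stopping point of the loop efficiently on general inputs. This problem is PLS-complete, even after severe pruning. Both constructions use only word-pair features of the original parser. Both need very precise scores, and we show that random noise on the edge scores makes the expected length of the climb polynomial.

Long climbs are known for other objectives with simple structure. Cohen et al. (2020) give exponential steepest ascents on constraint graphs of bounded treewidth. Kaznatcheev and Volgering (2026) make all ascents exponential at pathwidth three, and Heimann et al. (2026) study exponential local search when each variable occurs in few constraints. PSPACE-hardness of predicting a local search goes back to Papadimitriou et al. (1990). Our setting adds three requirements. The starting point is the exact projective optimum, the search must stay next to the projective trees, and it must end almost where it began. Our completeness result strengthens two theorems of Dumrauf and Monien (2013), as explained in Section 4.

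## 2 Second-Order Parsing by Hill Climbing

### 2.1 Trees and Scores

A sentence has words $1,\dots,n$ and an artificial root $0$. A dependency tree $\boldsymbol y$ gives each word one head and has no cycles. We write $(i,j)$ for the edge from head $i$ to dependent $j$. This edge is *non-projective* if some word between $i$ and $j$ is not a descendant of $i$. A tree is projective if it has no such edge.

The score of a tree is

$$s(\boldsymbol y)=\sum_{(i,k,j)\in \boldsymbol y}s(i,k,j),$$

with one triple for each edge $(i,j)$. Here $k$ is the dependent of $i$ that lies between $i$ and $j$ and is closest to $j$. We write $k=-$ if there is none. Our lower bounds use *pairwise* scores,

$$s(i,k,j)=\alpha(i,j)+\beta(k,j),\qquad \beta(-,j)=0.$$

On a sentence of distinct words, the head–dependent and sibling word-pair features of McDonald and Pereira can express any such score.

To *forbid* an edge or a sibling pair is to give it score $-\Lambda$, where $\Lambda$ exceeds twice the sum of the absolute values of all unforbidden scores. A tree with fewer forbidden parts then always scores higher. A tree with none is *legal*. We call $i$ a *candidate head* of $j$ if $(i,j)$ is not forbidden. A word with more than one candidate head is an *ambiguous dependent* of each of them.

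### 2.2 The Loop

A *move* changes the head of one word and leaves a tree. Its *gain* is the change in score. An *ascent* is a sequence of moves of positive gain, and a tree with no such move is a *local optimum*.

*The loop* starts from the best projective tree $\boldsymbol y_0$ and makes a move of largest gain until it reaches a local optimum. Ties may be broken by any fixed polynomial-time rule.

Three cases are easy.

- With first-order scores, each move raises the score of the edge into the moved word, so there are at most $n(n-1)$ moves.
- If the loop visits only projective trees, it makes no move.
- If a best tree is one move from $\boldsymbol y_0$, the loop makes at most one move.

The next section goes one step beyond all three.

## 3 Long Climbs through Nearly Projective Trees

Call an instance *nearly projective* if it has the following properties.

1. The best projective tree $\boldsymbol y_0$ and the best tree $\boldsymbol y^*$ are unique, and differ in the heads of exactly two words.
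2. Every other tree reachable from $\boldsymbol y_0$ by an ascent has exactly one non-projective edge, and one move makes it projective.

**Theorem 1.** *The following hold for nearly projective instances with pairwise integer scores and at most two candidate heads per word.*

*(a) For infinitely many $n$ there is an $n$-word instance, with $O(n)$-bit scores, on which the loop returns $\boldsymbol y^*$ after $2^{\Omega(n)}$ moves. Every ascent from $\boldsymbol y_0$ to $\boldsymbol y^*$ in this instance has length $2^{\Omega(n)}$.*

*(b) Deciding whether the loop returns $\boldsymbol y^*$ is PSPACE-complete.*

The idea is to use the dependents of one word as a tape. A word leaves the tape by attaching to its neighbor, which never creates a crossing. Simulating string rewriting through constraints on adjacent symbols follows Wrochna (2018). We must also make each step raise the score, and we must restore the tape at the end.

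### 3.1 A Rewriting System with a Clock

Consider $N$ cells, each with its own set of symbols. Every symbol has an integer *value* and one of three *marks*: $X$ for the cursor, $L$ for left of the cursor, and $R$ for right of it. A *configuration* has one symbol per cell, with marks of the form $L^*XR^*$. A *rule* $ab\to cd$ at position $i$ rewrites cells $i$ and $i+1$. It moves the cursor, so its marks are $XR\to LX$ or $LX\to XR$.

**Lemma 2.** *Fix a deterministic polynomial-space Turing machine that always halts. From an input one can construct in polynomial time a rewriting system on $N\ge3$ cells, with $O(1)$ symbols per cell and $O(N)$-bit values, such that:*

*(i) At most one rule applies to any configuration, and every rule raises the total value by exactly $1$.*

*(ii) Each cell has a blank $\square$, marked $L$. Cell $N$ has two special cursor symbols $B$ and $Z$, and no rule has $Z$ on its left side.*

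*(iii) In the run from $\square^{N-1}B$, the blanks always form a prefix. If the machine accepts, the run ends in $\square^{N-1}Z$ after $2(N-1)2^N$ steps. Otherwise it stops without writing $Z$.*

*For a machine that accepts immediately, any $N\ge3$ can be used.*

**Proof.** Choose $N$ so that the machine fits in $N-2$ cells and halts in fewer than $2^N-1$ steps. Each cell holds a tape symbol and a counter digit. The blank of a cell stands for its initial tape symbol and the digit $0$. The cursor also carries a finite control. It moves from cell $N$ to cell $1$ and back, in rounds of $T=2(N-1)$ steps. Each round simulates a step of the machine, until the machine halts.

At the start of a round the digit in cell $N$ has just been raised by one. Thus $B$, which starts the first round, has digit $1$. When the cursor moves left from a digit $2$, it replaces that digit by $0$ and adds one to the next cell. The digits $d_i$ therefore satisfy $\sum_i d_i2^{N-i}=t$ in round $t$.

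In round $2^N$ the cursor reaches cell $1$ with digit $2$, and all other digits are $0$. If the control has not seen an accepting state on this pass, no rule applies. Otherwise the cursor returns as an eraser and leaves blanks behind. The eraser in cell $N$ is $Z$.

Give a symbol with digit $d$ in cell $i$ the value $Td\,2^{N-i}$. For a cursor, add the number of steps since the round began, which is determined by its cell and direction. Give the eraser in cell $i$ the value $T2^N+N+i-2$. After $p$ steps of the run the total value is then $T+p$. Discard all rules that do not raise the value by exactly one, since the run uses none of them. ∎

### 3.2 The Sentence

The sentence has one word for each symbol, one for each rule, and six more words $V,S,A,C,D,E$. Their order is

$$V,\ S,\ [\text{cell }1],\ [\text{rules at }1],\ [\text{cell }2],\ \dots,\ [\text{rules at }N-1],\ [\text{cell }N\text{ except }B],\ A,\ B,\ C,\ D,\ E.$$

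Thus $n=\Theta(N)$. We treat $S$ as an $L$-symbol in cell $0$ and $C$ as an $R$-symbol in cell $N+1$, both of value $0$.

Four words have a single candidate head, giving the edges $(0,V)$, $(V,S)$, $(V,D)$ and $(D,E)$. Every other word has two candidate heads, one of which is $V$. The second is $D$ for the word $A$, $C$ for the word $B$, and $E$ for the word $C$. For all remaining words it is the preceding word.

Every choice of candidate heads gives a tree. We describe it by its *list* of dependents of $V$, which runs from $S$ to $D$. A move between such trees inserts or deletes one word of the list.

For a symbol $j$, let $\alpha(V,j)$ be eleven times its value, and abbreviate this to $\alpha(j)$. All other candidate edges score $0$.

Table 1 gives the permitted sibling pairs, and all others are forbidden. In the table, $r$ is any rule $ab\to cd$ at any position $i$. In the last five rows $\square$ is the blank of cell $N-1$. The number $K$ exceeds twice the sum of the absolute values of the other unforbidden scores. All scores, including $\Lambda$, can be taken to have $O(N)$ bits.

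| Pair | $\beta$ |
|---|---|
| symbols of consecutive cells with marks $LL$, $LX$, $XR$ or $RR$, where a blank may follow only a blank or $S$ | $0$ |
| $(a,r)$ | $1$ |
| $(u,r)$, for any $L$-symbol $u$ of cell $i-1$ | $\alpha(a)+3$ |
| $(c,r)$ | $\alpha(a)+5-\alpha(c)$ |
| $(r,b)$ | $0$ |
| $(r,w)$, for any $R$-symbol $w$ of cell $i+2$ | $\alpha(b)+2$ |
| $(r,d)$ | $\alpha(b)+4-\alpha(d)$ |
| $(\square,A)$ | $-1$ |
| $(A,B)$ and $(C,D)$ | $0$ |
| $(Z,D)$ | $1$ |
| $(\square,D)$ | $\alpha(Z)+2$ |
| $(A,D)$ | $K$ |

Table 1: Permitted sibling pairs.

### 3.3 Legal Trees and Moves

In a legal list, $A$ can follow only the blank of cell $N-1$, and a blank can follow only a blank or $S$. Also, $B$ can be followed only by $C$. So exactly two legal lists contain $A$:

$$\boldsymbol y_0=S\,\square^{N-1}A\,B\,C\,D,\qquad \boldsymbol y^*=S\,\square^{N-1}A\,D.$$

They differ in the heads of $B$ and $C$. By the choice of $K$, the tree $\boldsymbol y^*$ is the unique best tree.

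Edges from $V$ and edges between neighboring words are always projective. This leaves $(D,A)$ and $(E,C)$. Consider a legal tree other than $\boldsymbol y_0$.

- If $C$ is in the list, then $A$ is not. The edge $(D,A)$ is the only non-projective edge, and attaching $A$ to $V$ makes the tree projective.
- If $C$ is not in the list, neither is $B$. Both then descend from $D$, so $(D,A)$ is projective if present. The edge $(E,C)$ is the only non-projective edge, and attaching $C$ to $D$ makes the tree projective.

Hence $\boldsymbol y_0$ is the only legal projective tree, and so the unique best projective tree. An ascent from a legal tree stays legal. The instance is therefore nearly projective.

**Lemma 3.** *Every move between legal trees is one of the following or its reverse. Here $r$ is a rule $ab\to cd$.*

1. *Insert $r$ between $a$ and $b$, with gain $1$.*
2. *Next to $r$, delete $a$, insert $c$, delete $b$, or insert $d$, each with gain $2$.*
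3. *Delete $r$ between $c$ and $d$, with gain $2$.*
4. *Delete $A$ between $\square$ and $B$, or $C$ between $Z$ and $D$, or $Z$ between $\square$ and $D$, each with gain $1$.*
5. *Insert $A$ between $\square$ and $D$, producing $\boldsymbol y^*$.*

**Proof.** A word $j$ can be inserted or deleted between $k$ and $l$ only if $(k,j)$, $(j,l)$ and $(k,l)$ are all permitted. We go through the possibilities for $(k,l)$.

Suppose that $k$ and $l$ are symbols of cells $i$ and $i+1$. Then either $(k,j,l)=(\square,A,B)$, or $j$ is a rule at position $i$ with $k\in\{a,c\}$ and $l\in\{b,d\}$. The mixed pairs $(a,d)$ and $(c,b)$ have marks $XX$ or $LR$ and are forbidden. This leaves types 1 and 3.

If $l$ is a rule at position $i$, then $k$ and $j$ must be symbols of cells $i-1$ and $i$, so $j\in\{a,c\}$. If $k$ is a rule, then likewise $j\in\{b,d\}$. These are the moves of type 2.

Among the remaining pairs, $(Z,D)$ admits only $j=C$, and $(\square,D)$ admits only $j=Z$ and $j=A$. The others admit no $j$.

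The gains follow from Table 1. For type 3 the gain is $\alpha(c)+\alpha(d)-\alpha(a)-\alpha(b)-9=11-9=2$. ∎

### 3.4 The Climb

**Proof of Theorem 1.** The only legal move from $\boldsymbol y_0$ deletes $A$. The list then spells the initial configuration between $S$ and $C$.

Suppose that the list spells a configuration of the run to which a rule $r:ab\to cd$ applies. By Lemmas 2 and 3, the only improving move inserts $r$. The cell to the left of $r$ can now pass through the stages $a$, empty, $c$. Independently, the cell to its right can pass through $b$, empty, $d$. All nine combinations are legal, because the configurations before and after the rule are legal. When both cells are finished, $r$ can be deleted.

Until that deletion, a move of gain $2$ is always available, and every move of gain $2$ is one of these five steps. So the loop inserts no second rule and makes no move of type 4 in the meantime. After six moves in all, the list spells the next configuration.

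If the machine rejects, the run ends in a configuration with no applicable rule and no $Z$. By Lemma 3 this is a local optimum, and it is not $\boldsymbol y^*$. If the machine accepts, the loop continues

$$S\,\square^{N-1}Z\,C\,D\ \to\ S\,\square^{N-1}Z\,D\ \to\ S\,\square^{N-1}D\ \to\ \boldsymbol y^*.$$

Taking a machine for a PSPACE-complete language proves hardness in (b). For membership, one can run the loop and compare its output with every tree in polynomial space.

For (a), take a machine that accepts immediately. The loop makes $12(N-1)2^N+4$ moves. Any ascent from $\boldsymbol y_0$ to $\boldsymbol y^*$ must pass through $S\,\square^{N-1}D$, whose score exceeds $s(\boldsymbol y_0)$ by $22(N-1)2^N+3$. Each move up to that point gains at most $2$, so the ascent has length $2^{\Omega(n)}$. ∎

## 4 Finding Any Local Optimum

Theorem 1 concerns one way of searching. On its instances, trying all pairs of head changes finds the best tree at once. A parser might more generally try to reach some local optimum without climbing to it.

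The class PLS (Johnson et al., 1988) consists of the local search problems in which an initial solution, scores and improving neighbors can be computed in polynomial time. A PLS-reduction maps instances forward and local optima back, both in polynomial time. A polynomial algorithm for a PLS-complete problem would find local optima for every problem in the class.

**Theorem 4.** *Finding a locally optimal second-order dependency tree, for integer scores written in binary, is PLS-complete. This holds even for pairwise scores in which each word has at most two candidate heads and each head has at most three ambiguous dependents.*

The proof is in Appendix A. Each ambiguous word acts as a Boolean variable, and each head acts as a constraint on three such variables. The difficulty is that a variable can then take part in only two constraints, while its flip must reflect the value of a whole circuit.

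We store that value in a register supported by several alternative certificates, each of which ignores one input bit. A second circuit, with much smaller weights, steers the search toward the certificate that ignores the bit to be flipped next. Once that bit supports nothing, it is free to move.

Geometrically weighted gates are standard in such reductions (Krentel, 1990; Schäffer and Yannakakis, 1991). Elsässer and Tscheuschner (2011) use small biases to reduce degrees, and our retractable certificates resemble the constraint logic of Hearn and Demaine (2005).

The construction also has a consequence outside parsing. In $(p,q,r)$-*maximum constraint assignment* (MCA), the objective is a sum of tables. Each table has at most $p$ variables, and each variable takes $r$ values and occurs in at most $q$ tables. A move changes one variable. Dumrauf and Monien (2013) proved PLS-completeness for $(3,2,3)$, $(6,2,2)$ and $(2,3,6)$. The objective in Appendix A strengthens the first two of these results at once.

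**Corollary 5.** *$(3,2,2)$-MCA is PLS-complete.*

Three is the threshold. Every ascent in $(2,2,2)$-MCA has at most quadratic length (see Heimann et al., 2026, Section 1.1). With two candidate heads per word and two ambiguous dependents per head, the parsing score has this form, and the tree constraint only removes moves. Every ascent from a legal tree then has length $O(n^2)$.

## 5 Perturbed Scores

If all triple scores are integers of absolute value at most $W$, every ascent has at most $2nW$ moves. An exponentially long climb therefore needs gains that are tiny relative to the scores. Noise on the edge scores alone makes such gains unlikely. The argument is the basic one used for 2-opt by Englert et al. (2014).

**Proposition 6.** *Let $s(i,k,j)=s_0(i,k,j)+\xi(i,j)$. Suppose that the $s_0(i,k,j)\in[-1,1]$ are fixed, and that the $\xi(i,j)\in[-1,1]$ are independent with densities at most $\phi$. Then the longest ascent has expected length $O(\phi\,n^9\log n)$.*

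**Proof.** The gain of a move is determined by the moved word $j$, its old and new heads $i$ and $i'$, and its two adjacent siblings (possibly absent) under each head. There are at most $(n+1)^7$ such descriptions. For each, the gain is $\xi(i',j)-\xi(i,j)$ plus a constant, so it lies in $(0,\varepsilon]$ with probability at most $\phi\varepsilon$.

Tree scores lie in $[-2n,2n]$. An ascent of length at least $t$ therefore contains a gain of at most $4n/t$, which has probability at most $4n(n+1)^7\phi/t$. Summing over $t$ up to the number of trees, $(n+1)^{n-1}$, gives the bound. ∎

## 6 Discussion

We have shown that closeness to projectivity does not by itself make hill climbing short. The best tree may be two head changes away, and the loop may find it without ever using a second non-projective edge, yet any polynomial cap will stop the loop too early. On general inputs, no algorithm finds a local optimum in polynomial time unless every problem in PLS can be solved in polynomial time.

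These are worst-case statements. The weights depend on the sentence and have many bits, and the instances of Theorem 4 are not nearly projective. The results do not conflict with the fast convergence observed on treebanks. They show that an explanation of that convergence needs some property of the scores, such as bounded precision or noise. Proposition 6 gives one, but its exponent is far too large to account for practice. It would be interesting to know the true smoothed length of the climb, and whether starting from the projective optimum shortens it.

## A Finding a Locally Optimal Second-Order Tree is PLS-complete

Membership in PLS is immediate. For hardness we reduce from FLIP, which is PLS-complete (Johnson et al., 1988). We first build a Boolean objective $\Phi$, and then express it as a parsing score.

**FLIP:** Given a circuit computing $f:\{0,1\}^m\to\{0,\dots,2^\ell-1\}$, find an $x$ such that no single bit flip increases $f$.

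Let $\pi(x)$ be the least index whose flip increases $f$, if there is one. Write $x^{v\leftarrow b}$ for $x$ with bit $v$ set to $b$. Put $f_0=f$, and for $1\le v\le m$ put

$$f_v(x)=\min\{f(x^{v\leftarrow0}),\,f(x^{v\leftarrow1})\}.$$

**Claims:** The variables of $\Phi$ include the bits $x_v$, further bits $d_v$, and a register $z=\sum_{j<\ell}z_j2^j$. Let $z^{(j)}=2^j+\sum_{i>j}z_i2^i$. Build a monotone circuit on the literals $x_v$, $\neg x_v$ and $\neg z_j$, with outputs

$$\gamma_j=\bigvee_{v=0}^m\big[z^{(j)}\le f_v(x)\big],\qquad g_{v,b}=\big[\pi(x^{v\leftarrow1-b})=v\ \text{ and }\ z\le f(x^{v\leftarrow1-b})\big]$$

for $0\le j<\ell$, $1\le v\le m$ and $b\in\{0,1\}$.

Polynomial size suffices. Negations in functions of $x$ can be pushed to the inputs. A comparison $z\le F$ is monotone in the bits $\neg z_j$ and $F_j$, by the recursion $e_{-1}=1$, $e_j=\mathrm{majority}(\neg z_j,F_j,e_{j-1})$.

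Use a separate subcircuit for each bracket. A bracket with index $v\ge1$ reads neither literal of $x_v$. The circuit for $\gamma_j$ reads $\neg z_i$ only for $i>j$.

The gates are constants, binary ANDs and ORs, and *forks* with one input and two outputs. Each literal enters once, each wire feeds at most one gate, and output wires feed none. Now cut every wire in two with an identity gate, called a *repeater*. Each half-wire becomes a Boolean variable of $\Phi$, called a *claim*. Every claim thus meets exactly one repeater.

We write $p_v$, $q_v$ and $c_j$ for the claims that start at the literals $x_v$, $\neg x_v$ and $\neg z_j$. We keep the names $\gamma_j$ and $g_{v,b}$ for the last claims at the outputs. A claim is *true* if its wire carries $1$ when the circuit is evaluated on $(x,z)$. Its value as a variable may be different.

**Advice:** Define a set $\mathcal T(x,z)$ of claims as follows. If $z=f(x)$ and $v=\pi(x)$ exists, evaluate the circuit with both literals of $x_v$ replaced by $0$, and take the claims whose wires carry $1$. Otherwise take all true claims.

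Build a second polynomial-size circuit, the *advice circuit*, on inputs $x'$ and $z'$. It has one output $t$ for each repeater, which says whether the two claims of that repeater lie in $\mathcal T(x',z')$. Its gates are copies, NOTs, binary ANDs and forks. Each wire feeds at most one gate, and output wires feed none. By inserting copy gates, we ensure that each input first enters a copy gate and that no two gates share two wires. Every wire of this circuit is also a variable of $\Phi$.

**Objective:** List the variables in this order:

1. the claims and the $z_j$, with gate inputs before gate outputs and with $\gamma_j$ before $z_j$ before $c_j$;
2. the $d_v$;
3. the $x_v$;
4. the advice variables, in topological order.

The first step is possible because $\gamma_j$ depends on $c_i$ only for $i>j$. Give the last variable weight $10$, and give every other variable $u$ a weight $W_u$ ten times that of its successor.

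The objective $\Phi$ is the sum of the terms in Table 2. For a gate, $u,u'$ denote inputs and $o,o'$ denote outputs. The last column is used later.

| Term | Value | Middle |
|---|---|---|
| lock $v$ | $-W_{p_v}p_v(1-x_v)-W_{q_v}q_vx_v$ | $x_v$ |
| claim constant $\kappa$ | $-W_o\,o(1-\kappa)$ | |
| claim AND | $-W_o\,o(2-u-u')$ | $o$ |
| claim OR | $-W_o\,o(1-u)(1-u')$ | $u$, at value $1$ |
| claim fork | $-(W_o\,o+W_{o'}o')(1-u)$ | $u$ |
| repeater with advice $t$ | $-W_o\,o(1-u)+(2t-1)u(1+o)$ | $u$, at value $0$ |
| reward $j$ | $W_{z_j}z_j(2\gamma_j-1)$ | |
| register $j$ | $-W_{c_j}c_jz_j+W_{z'_j}z'_j(2z_j-1)$ | $z_j$ |
| pull $v$ | $W_{d_v}\big(g_{v,1}d_v+g_{v,0}(1-d_v)\big)$ | $d_v$ |
| follow $v$ | $W_{x_v}x_v(2d_v-1)+W_{x'_v}x'_v(2x_v-1)$ | $x_v$ |
| advice copy | $W_o\,o(2u-1)$ | |
| advice NOT | $W_o\,o(1-2u)$ | |
| advice AND | $W_o\,o(2u+2u'-3)$ | $o$ |
| advice fork | $(W_o\,o+W_{o'}o')(2u-1)$ | $u$ |

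Table 2: The terms of $\Phi$.

Each term has at most three variables, and each variable occurs in at most two terms. No two terms share two variables.

A variable $u$ *owns* the summand with weight $W_u$. The unweighted summand of a repeater is its *bias*. Apart from its own summand, $u$ occurs in at most two summands owned by later variables and in at most one bias. The only exception is that $x_v$ also occurs in its lock. Flipping $u$ changes each such later summand by at most twice its weight, and changes the bias by at most $4$. Since $2W_u/10+2W_u/100+4<W_u$, we obtain:

$(*)$ *If flipping $u$ raises its own summand by at least $W_u$, then it raises $\Phi$. For $u=x_v$ this holds provided that $p_v=q_v=0$.*

**Lemma 7.** *In any assignment where no single flip raises $\Phi$, the vector $x$ solves FLIP.*

**Proof.** By $(*)$, we have $x'=x$ and $z'=z$, every advice gate has the correct output, and $z_j=\gamma_j$ for all $j$.

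Call a claim *supported* if its literal holds, or if its gate yields $1$ on the current values of its input variables. By $(*)$, every claim with value $1$ is supported. By induction and monotonicity, every such claim is true. Write $\mathcal T=\mathcal T(x,z)$.

*Every claim in $\mathcal T$ has value $1$.* Otherwise take the first that does not. It is supported, since all earlier claims in $\mathcal T$ have value $1$. Raising it leaves its own summand at zero. It lowers no other weighted summand, because each of these is nondecreasing in the claims that it reads. Its repeater has $t=1$, so the bias rises by at least $1$. (If the claim is the repeater's output, the input already has value $1$.) This would be an improving flip.

*The register equals $f(x)$.* Suppose not. Then $\mathcal T$ consists of all true claims, so every claim has its true value. Since $f_v\le f_0=f$, we get $z_j=\gamma_j=[z^{(j)}\le f(x)]$ for every $j$. Reading these equations from the highest bit down gives $z=f(x)$, a contradiction.

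Now suppose that $v=\pi(x)$ exists, and let $b=1-x_v$. We need two facts about the outputs.

First, if $\gamma_j$ has value $1$, then $\gamma_j\in\mathcal T$. Indeed, $z^{(j)}\le f(x)=f_v(x)$, and the bracket that tests this does not read $x_v$.

Second, $g_{v,b}$ lies in $\mathcal T$, and it is the only true claim among the $g_{v',b'}$. It lies in $\mathcal T$ because it is true and does not read $x_v$. If $g_{v',b'}$ is true, then $\tilde x=x^{v'\leftarrow1-b'}$ satisfies $\pi(\tilde x)=v'$ and $f(x)\le f(\tilde x)$. Were $\tilde x\neq x$, flipping bit $v'$ would turn $\tilde x$ into $x$ and increase $f$, which is impossible. So $\tilde x=x$ and $(v',b')=(v,b)$.

*Every claim outside $\mathcal T$ has value $0$.* Otherwise let $u$ be the last claim outside $\mathcal T$ with value $1$. By the two facts, $u$ is not a circuit output. Suppose that it feeds a gate with an output of value $1$. That output is later than $u$, so it lies in $\mathcal T$. Since $u\notin\mathcal T$, the gate must be an OR whose other input lies in $\mathcal T$ and thus has value $1$. In every case, lowering $u$ changes no weighted summand. Its repeater has $t=0$, so the bias rises by at least $1$. (If $u$ is the repeater's output, the input has value $1$ because $u$ is supported.) This would be an improving flip.

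We conclude that $p_v=q_v=0$, $g_{v,b}=1$ and $g_{v,1-b}=0$. Applying $(*)$ to $d_v$ gives $d_v=b$. Applying it to $x_v$ then gives $x_v=b$, which contradicts the choice of $b$. So $\pi(x)$ does not exist. ∎

The construction takes polynomial time, and constants can be added to make all tables nonnegative. This proves Corollary 5.

**Reduction to parsing:** Each term on three variables has a *middle* variable, shown in Table 2. Once the middle is fixed, the term is a function of one remaining variable plus a function of the other. For claim ORs and repeaters this holds at the value shown. For all other terms it holds at both values.

We first order the variables so that each middle lies between the other two variables of its term. Process the three-variable terms in this order:

1. the advice gates, in topological order;
2. the locks;
3. the claim gates and repeaters, in topological order;
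4. the pull terms;
5. the register and follow terms.

Each term contains a variable that occurs in no term processed before it. This is an output in groups 1 and 3, $p_v$ in group 2, and $d_v$ in group 4. In group 5 it is $z'_j$ or $x'_v$, whose other term is a copy gate. Wherever the other two variables stand, this variable can be inserted so that the middle lies between the outer two. Variables still unplaced at the end go anywhere.

Give every variable that occurs in only one term a second, private term equal to zero. The sentence consists of one word for each term, followed by one word for each variable in the order just found. A term word has the root as its only candidate head. A variable word has its two terms as candidate heads, one standing for the value $0$ and the other for the value $1$.

We let the input of a repeater attach to that repeater when its value is $0$. We let the middle of a claim OR attach to that OR when its value is $1$. These requirements concern different variables, because the inputs of an OR are outputs of repeaters. All other choices are arbitrary. Legal trees now correspond to assignments, and moves between them correspond to flips.

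The value of term $i$ is a function $F_i(P)$ of the set $P$ of variable words attached to it. For variables $k<j$ of this term, set

$$\alpha(i,j)=F_i(\{j\})-F_i(\emptyset),\qquad \beta(k,j)=F_i(\{k,j\})-F_i(\{k\})-F_i(\{j\})+F_i(\emptyset),$$

where the first formula applies to every variable $j$ of the term. The score $\beta$ is well defined because two variables share at most one term. All other sibling pairs, and the edges from the root to term words, score $0$. All remaining edges are forbidden.

If $|P|\le2$, the dependents of $i$ contribute $F_i(P)-F_i(\emptyset)$ by definition. If $P=\{k,j,l\}$ with middle $j$, they contribute

$$F_i(\{k,j\})+F_i(\{j,l\})-F_i(\{j\})-F_i(\emptyset).$$

This again equals $F_i(P)-F_i(\emptyset)$, because $k$ and $l$ do not interact when $j$ is attached to $i$. So the score of a legal tree is $\Phi$ minus a constant.

Finally, every locally optimal tree is legal. A term word with a forbidden head can move to the root. Once all term words are children of the root, a variable word with a forbidden head can move to a candidate head without creating a cycle. Either move reduces the number of forbidden edges and so raises the score.

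A locally optimal tree therefore gives a local optimum of $\Phi$, and by Lemma 7 a solution of FLIP. This proves Theorem 4. ∎
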